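\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\CC}{\mathcal C}
\newcommand{\TT}{\mathcal T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\nw}[1]{\|#1\|_{\mathrm w}}
\newcommand{\ns}[1]{\|#1\|_{\mathrm s}}

\title[Two norms are necessary]{Two norms are necessary for the strong
regularity theory of bang-bang optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known strong bi-metric regularity theorems for affine optimal control
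problems require disturbances of the switching function to be small in
$W^{1,\infty}$ and give Lipschitz estimates in $L^\infty$. We prove that, at a
bang-bang extremal with simple transversal switchings, no change of norms
reduces this gap of one derivative. Take any metric on the solutions and any
two norms on the disturbances, subject to a mild compatibility condition.
Suppose that regularity holds, and that perturbations of the data are bounded
in the strong norm and Lipschitz in the weak one. Then, on piecewise affine
disturbances near each switching, the weak norm lies between those of
$L^\infty$ and $W^{1,1}$, and the strong norm lies between that of
$W^{1,\infty}$ and the variation of the derivative. In particular, one norm
never suffices. All four bounds are attained whenever the usual bi-metric
regularity holds. For general compact convex control sets, under the known
growth and symmetry conditions, we determine exactly when $W^{1,\infty}$ can be
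replaced by $W^{1,q}$, $q<\infty$. An example shows that perturbations of the
data that are small in $C^{1,\alpha}$, $\alpha<1$, can make the Euler scheme
converge arbitrarily slowly.
\end{abstract}

\maketitle

\section{Introduction}

Stability results in optimal control are often obtained in two stages. One
first proves a regularity property of the map that represents the Pontryagin
system (the {\em optimality map}). A perturbation theorem of Robinson's type
\cite{R,DR} then carries this property over to nearby problems, or from a
linearized problem to the original one. Coercive problems fit into this scheme
with one norm in the image space \cite{DH}. Here we consider {\em affine
problems},
\begin{equation}\label{P}
\min\int_0^T g(t,x(t),u(t))\dd t,\qquad \dot x=f(t,x,u),\quad x(0)=x^0,\quad
u(t)\in U,
\end{equation}
where $x(t)\in\R^n$, $U\subset\R^m$, and
\begin{equation}\label{fg}
f(t,x,u)=f_0(t,x)+B(t,x)u,\qquad g(t,x,u)=g_0(t,x)+\la g_1(t,x),u\ra .
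\end{equation}
Their theory rests on a notion due to Quincampoix and Veliov \cite{QV}, which
we state for a normed image space.

\begin{definition}
Let $(Y',d)$ be a metric space, and let $Z'$ be a linear space with a weak norm
$\nw\cdot$ and a strong norm $\ns\cdot$, so that $\nw\cdot\le C\ns\cdot$. A
set-valued map $\Phi$ on $Y'$ with $0\in\Phi(\hat y)$ is {\em strongly
bi-metrically regular} (Sbi-MR) at $\hat y$ if there are $a,b,\kappa>0$ with
the following property. For each $z\in Z'$ with $\ns z\le b$, the inclusion
$z\in\Phi(y)$ has exactly one solution $S(z)$ within distance $a$ of $\hat y$,
and $d(S(z),S(z'))\le\kappa\nw{z-z'}$.
\end{definition}

When the two norms coincide, this is strong metric regularity. The
corresponding perturbation theorem, for complete $Y'$, transfers the property
from $\Phi$ to $\Phi+\varphi$ if $\varphi$ is small in the strong norm and has
a small Lipschitz constant in the weak norm; see \cite[Theorem 4.2]{PSV} and
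\cite[Theorem 2.2]{JOV}.

Sufficient conditions for Sbi-MR of the optimality map were given in
\cite{QV,PSV,QSV}. Dom\'inguez Corella, Quincampoix and Veliov \cite{DQV}
obtained conditions that allow non-convex objectives and general compact convex
sets $U$. In their theorem a disturbance of the switching function is measured
weakly in $L^\infty$ and strongly in $W^{1,\infty}$. Reasons for working with
two norms are discussed in \cite{QSV,JOV}. It is not hard to see that neither
of these two particular norms can serve alone: a small disturbance in
$L^\infty$ can create a singular arc, and the state is not Lipschitz in
$W^{1,\infty}$ as a function of the control in $L^1$. This leaves open whether
another norm, perhaps combined with another metric for the controls, would
restore the classical scheme. For the weaker purpose of {\em sub}-regularity
one norm is indeed enough \cite{OV}, and non-standard control metrics have
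proved useful \cite{DV}. We know of no earlier result that restricts all
possible choices.

Our main theorem does so at every bang-bang extremal with simple transversal
switchings. Consider any metric and any two norms for which regularity holds,
the perturbation theorem covers small changes of the data, and a mild
compatibility condition is met. We prove that a piecewise affine disturbance
$r$, located near a switching time and acting in the direction of the jump,
must satisfy
\begin{equation}\label{chain}
\|r\|_\infty\lesssim\nw r\lesssim\|\dot r\|_1,\qquad
\|\dot r\|_\infty\lesssim\ns r\lesssim\Var\dot r .
\end{equation}
Thus the two norms can never be equivalent, and on such disturbances the norms
of \cite{DQV} are the weakest possible. Conversely, under the hypotheses of
\cite{DQV}, the whole range \eqref{chain} occurs. We assume no completeness,
product structure or translation invariance of the spaces. Metrics on the
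disturbances that do not come from norms are not considered.

The main theorem is stated in Section \ref{Smain} and proved in Section
\ref{Sproof}. Section \ref{Sconvex} treats general convex control sets and
identifies the times at which the $W^{1,\infty}$ norm is needed. Section
\ref{Seuler} gives an example that limits the families of problems on which the
uniform Euler estimate of \cite{DQV} can hold.

\section{Necessary conditions on the norms}\label{Smain}

The norms of $L^q$ and $W^{1,q}$ on $[0,T]$ are written $\|\cdot\|_q$ and
$\|\cdot\|_{1,q}$, and $\Var$ is the essential total variation. The letter $C$
denotes constants that may change from line to line, and $\lesssim$ is
inequality up to such a constant. The set of measurable functions $[0,T]\to U$
is $\U$.

\medskip\noindent
{\em Assumption (A1).} $U$ is compact and convex. The functions
$f_0,B,g_0,g_1$ are of class $C^2$ with locally Lipschitz second derivatives,
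and $f_0,B$ grow at most linearly in $x$.

\medskip
Put
\[
H=g+\la p,f\ra,\qquad \Sigma(t,x,p)=\nabla_uH=g_1+B^\top p,\qquad
G(\sigma)=\operatorname*{argmin}_{w\in U}\la\sigma,w\ra .
\]
Let $\mathbb Y$ be the set of $y=(x,p,u)\in W^{1,1}\times W^{1,1}\times\U$ with
$x(0)=x^0$ and $p(T)=0$. The optimality map $F$ is defined as follows: for
$y\in\mathbb Y$ and an integrable $z=(\xi,\pi,\rho)$, the inclusion $z\in F(y)$
means that, almost everywhere,
\begin{equation}\label{sys}
\dot x=f(t,x,u)-\xi,\qquad \dot p=-\nabla_xH(t,x,p,u)+\pi,\qquad
u\in G\big(\Sigma(t,x,p)-\rho\big).
\end{equation}
The solutions of the two differential equations for $\xi=\pi=0$ are denoted by
$x[u]$ and $p[u]$, and $\sigma[u]=\Sigma(\cdot,x[u],p[u])$. We fix
$\hat y=(\hat x,\hat p,\hat u)$ with $0\in F(\hat y)$ and write
$\hat\sigma=\sigma[\hat u]$. A hat on any other function means evaluation along
$\hat y$.

We call the spaces of \cite{DQV} the {\em standard setting}. The domain $Y$
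consists of those $y\in\mathbb Y$ for which $\|x\|_{1,\infty}$ and
$\|p\|_{1,\infty}$ do not exceed a fixed, sufficiently large constant. Its
metric is induced by $\|x\|_{1,1}+\|p\|_{1,1}+\|u\|_1$. The disturbances form
the space $\tilde Z=L^\infty\times L^\infty\times W^{1,\infty}$, with weak and
strong norms
\[
\|z\|_Z=\|\xi\|_1+\|\pi\|_1+\|\rho\|_\infty,\qquad
\|z\|_\sim=\|\xi\|_\infty+\|\pi\|_\infty+\|\rho\|_{1,\infty}.
\]
For $\delta u\in L^1$, let $\delta x$ solve
$\dot{\delta x}=\hat f_x\delta x+\hat B\delta u$, $\delta x(0)=0$, and set
\[
\Gamma(\delta u)=\int_0^T\big[\la\hat H_{xx}\delta x,\delta x\ra
+2\la\hat H_{ux}\delta x,\delta u\ra\big]\dd t .
\]

\noindent
{\em Assumption (A2).} For some $c_0,\alpha_0,\varrho_0>0$, the inequality
\begin{equation}\label{growth}
\int_0^T\la\sigma,u'-u\ra\dd t+\Gamma(u'-u)\ge c_0\|u'-u\|_1^2
\end{equation}
holds whenever $u,u'\in\U$ are within $L^1$-distance $\alpha_0$ of $\hat u$,
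$\|\sigma-\hat\sigma\|_{1,\infty}\le\varrho_0$, and $u\in G(\sigma)$ a.e.

\medskip
By \cite[Theorem 2.1]{DQV}, (A1), (A2) and the symmetry of $\hat H_{ux}\hat B$
imply that $F$ is Sbi-MR at $\hat y$ in the standard setting.

We now describe the competing settings. An {\em affine Hamiltonian} is a
function $K=\tilde g+\la p,\tilde f\ra$, where $\tilde f,\tilde g$ are as in
\eqref{fg} and (A1). Replacing the data by
$(f+\lambda\tilde f,g+\lambda\tilde g)$ changes $F$ into $F+\lambda\varphi_K$,
where
\[
\varphi_K(y)=\big(\nabla_pK(\cdot,y),\ \nabla_xK(\cdot,y),\
\nabla_uK(\cdot,y)\big).
\]

\begin{definition}\label{Dset}
A {\em setting} consists of a metric space $(Y',d)$ with
$\hat y\in Y'\subset\mathbb Y$, and a linear subspace $Z'$ of
$L^1\times L^1\times L^1$ with two norms $\nw\cdot\lesssim\ns\cdot$. It is
{\em admissible} if the following hold.
\begin{itemize}
\item[(S1)] Convergence in $d$ implies uniform convergence of $x$ and $p$.
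Convergence in $\nw\cdot$ implies convergence in the sense of distributions on
$(0,T)$.
\item[(S2)] For every affine Hamiltonian $K$, the map $\varphi_K$ sends $Y'$
into $Z'$, is bounded in $\ns\cdot$, and is Lipschitz in $\nw\cdot$. The
constants may depend on $K$.
\item[(S3)] There are $b,\kappa>0$ and a map
$S:\{z\in Z':\ns z\le b\}\to Y'$ such that $S(0)=\hat y$, $z\in F(S(z))$, and
$d(S(z),S(z'))\le\kappa\nw{z-z'}$.
\end{itemize}
\end{definition}

The set $Y'$ may be an arbitrarily small neighborhood of $\hat y$ in a larger
space, but it is the same for all $K$. Condition (S2) says that
$\lambda\varphi_K$ meets the smallness requirements of the perturbation theorem
when $\lambda$ is small. Condition (S3) is weaker than Sbi-MR, since no
uniqueness is required. The standard setting is admissible whenever $F$ is
Sbi-MR in it (see Step 7 below).

\medskip\noindent
{\em Assumption (R).} $U$ is a polyhedron. There are times
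$0<\hat\tau_1<\dots<\hat\tau_k<T$, $k\ge1$, and vertices $u^0,\dots,u^k$ such
that $G(\hat\sigma(t))$ equals $\{u^0\},\dots,\{u^k\}$ on the successive
components of $[0,T]\setminus\{\hat\tau_1,\dots,\hat\tau_k\}$. The set
$G(\hat\sigma(\hat\tau_i))$ is the edge $[u^{i-1},u^i]$. With
$v_i=u^{i-1}-u^i$, the function $\la\hat\sigma,v_i\ra$ has a positive
derivative $\gamma_i$ at $\hat\tau_i$.

\medskip
For scalar controls, (R) says that $\hat\sigma$ has zeros and that all of them
are simple and interior. It holds, for instance, in the non-convex Example 1 of
\cite{DQV}. We write $\nu_i=v_i/|v_i|^2$. Piecewise affine functions are always
continuous and have finitely many pieces.

\begin{thm}\label{Tmain}
Assume (A1) and (R).

{\rm(i)} Fix an admissible setting and an index $j$. There is an interval $I$
centered at $\hat\tau_j$ such that, for every piecewise affine $r:[0,T]\to\R$
vanishing outside $I$, the disturbance $[r]:=(0,0,r\nu_j)$ belongs to $Z'$ and
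\begin{equation}\label{main}
\|r\|_\infty\lesssim\nw{[r]}\lesssim\|\dot r\|_1,\qquad
\|\dot r\|_\infty\lesssim\ns{[r]}\lesssim\Var\dot r ,
\end{equation}
with constants independent of $r$.

{\rm(ii)} Suppose that $F$ is Sbi-MR at $\hat y$ in the standard setting. Let
$\N_{\mathrm w},\N_{\mathrm s}$ be any norms on
$X=\{\rho\in W^{1,\infty}:\Var\dot\rho<\infty\}$ with
\[
\|\rho\|_\infty\lesssim\N_{\mathrm w}(\rho)\lesssim\|\rho\|_{1,1},\qquad
\|\rho\|_{1,\infty}\lesssim\N_{\mathrm s}(\rho)
\lesssim\|\rho\|_{1,\infty}+\Var\dot\rho .
\]
Then $F$ is Sbi-MR at $\hat y$ in an admissible setting whose norms restrict to
$\N_{\mathrm w}$ and $\N_{\mathrm s}$ on $\{0\}\times\{0\}\times X$.
\end{thm}

For the hat functions $r_h(t)=\max\{0,h-|t-\hat\tau_j|\}$, the upper and lower
bounds in \eqref{main} have the same order. This gives the exact size of the
gap.

\begin{cor}
Under (A1) and (R), every admissible setting satisfies
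\[
h\lesssim\nw{[r_h]}\lesssim h,\qquad 1\lesssim\ns{[r_h]}\lesssim1
\qquad\text{for small }h>0 .
\]
In particular, there is no choice of a metric and a single norm satisfying (S1)
for which $F$ is strongly metrically regular at $\hat y$ and all the maps
$\varphi_K$ are Lipschitz on a common neighborhood of $\hat y$.
\end{cor}

For the last assertion, take for $Y'$ a small ball, on which Lipschitz maps are
bounded.

\section{Proof of the main result}\label{Sproof}

The difficulty in part (i) is that we do not know in advance which functions
belong to $Z'$. We produce them by using the maps $\varphi_K$ to turn solutions
into new disturbances. Moving a switching time gives a pulse in the control.
One perturbation places this pulse in the adjoint equation, which integrates
it, and a second one places the integral in the switching function. The
disturbances obtained in this way are then used to test (S3).

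\medskip\noindent
{\bf Step 1.} We begin with a form of the known persistence of simple
switchings; compare \cite{F,FPS}. Differentiation along \eqref{sys} gives
\begin{equation}\label{der}
\frac{\mathrm d}{\mathrm dt}\Sigma(t,x,p)
=Q(t,x,p)+\Omega(t,x,p)u-H_{ux}\xi+B^\top\pi,
\end{equation}
where $Q$ and $\Omega=H_{ux}B-(H_{ux}B)^\top$ are locally Lipschitz and
independent of $u$.

Choose $\delta_0>0$ so that the intervals
$I_i^0=[\hat\tau_i-\delta_0,\hat\tau_i+\delta_0]$ are disjoint and lie in
$(0,T)$. For $\tau\in\prod_iI_i^0$, let $u_\tau$ be the control with successive
values $u^0,\dots,u^k$ and switching times $\tau_i$. We use the maximum norm in
$\R^k$.

\begin{lem}\label{Lstr}
For each $\beta\in(0,\min_i\gamma_i)$ there are $\delta\in(0,\delta_0]$ and
$\eps>0$ with the following property. Let $z\in F(y)\cap\tilde Z$, and let
$x-\hat x$, $p-\hat p$, $\xi$, $\pi$, $\rho$ have $L^\infty$ norms at most
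$\eps$. Put $I_i=[\hat\tau_i-\delta,\hat\tau_i+\delta]$ and
$\sigma_i=\la\Sigma(\cdot,x,p)-\rho,v_i\ra$. Then, a.e.\ on $I_i$, we have
$u=u^{i-1}$ where $\sigma_i<0$, $u=u^i$ where $\sigma_i>0$, and
\begin{equation}\label{slope}
|\dot\sigma_i-\gamma_i+\la\dot\rho,v_i\ra|\le\beta/2 .
\end{equation}
If in addition
\begin{equation}\label{mono}
\la\dot\rho,v_i\ra\le\gamma_i-\beta\quad\text{a.e.\ on }I_i,\quad i=1,\dots,k,
\end{equation}
then $u=u_\tau$, where $\tau_i$ is the only zero of $\sigma_i$ in $I_i$.
\end{lem}

\begin{proof}
Since $U$ is a polyhedron, $G(\sigma')\subset G(\sigma)$ for $\sigma'$ near
$\sigma$. For small $\delta$ and $\eps$ we therefore have
$u(t)\in[u^{i-1},u^i]$ on $I_i$, which gives the first claim. As $\Omega$ is
skew-symmetric, $\la\Omega u,v_i\ra=\la\Omega u^i,v_i\ra$ on this edge. By
\eqref{der},
\[
\dot\sigma_i+\la\dot\rho,v_i\ra
=\la Q(t,x,p)+\Omega(t,x,p)u^i,v_i\ra+O(\eps).
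\]
The scalar product on the right is continuous in $(t,x,p)$ and equals
$\gamma_i$ at $(\hat\tau_i,\hat x(\hat\tau_i),\hat p(\hat\tau_i))$. This proves
\eqref{slope} for small $\delta,\eps$. Now keep $\delta$ fixed and decrease
$\eps$ so that $u=\hat u$ outside $\bigcup_iI_i$ and
$\sigma_i(\hat\tau_i-\delta)<0<\sigma_i(\hat\tau_i+\delta)$. Under \eqref{mono}
each $\sigma_i$ increases strictly on $I_i$, and the last claim follows.
\end{proof}

\noindent
{\bf Step 2.} Until the end of Step 6 an admissible setting is fixed. For
$K=x_1u_l$, the first coordinate of $\nabla_xK$ is $u_l$. By (S1), pairing with
a test function is a bounded functional on $(Z',\nw\cdot)$. Hence (S2) gives
\begin{equation}\label{weak}
\Big|\int_0^T\la\phi,u-u'\ra\dd t\Big|\le C_\phi\,d(y,y'),\qquad
y,y'\in Y',\quad \phi\in C_c^\infty((0,T),\R^m).
\end{equation}
Choose $\theta_i\in C_c^\infty(0,T)$ equal to $1$ on $I_i^0$ and to $0$ on
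$I_l^0$ for $l\ne i$. Taking $\phi=\theta_i\nu_i$ shows that
\begin{equation}\label{times}
|\tau-\tau'|\le Cd(y,y')\quad\text{if }y,y'\in Y'\text{ have the controls }
u_\tau,u_{\tau'} .
\end{equation}
For $c\in\R^k$ put $z(c)=(0,0,\sum_ic_i\theta_i\nu_i)$. This is the value of
$\varphi_K$ for $K=\sum_ic_i\theta_i\la\nu_i,u\ra$, so $z(c)\in Z'$. Adding
$z(c)$ to a disturbance does not affect \eqref{mono}. Define also
\[
\Psi_i(\tau)=\la\sigma[u_\tau](\tau_i),v_i\ra,\qquad
\|z\|_0=\nw z+\|\xi\|_\infty+\|\pi\|_\infty+\|\rho\|_\infty .
\]
The map $\Psi=(\Psi_1,\dots,\Psi_k)$ is Lipschitz by Gr\"onwall's inequality.

Since $S$ is only a selection, a solution constructed by hand need not be one
of its values. The next lemma replaces uniqueness.

\begin{lem}\label{Lsteer}
Given $\beta$ and $\delta$ as in Lemma \ref{Lstr}, there are
$0<\eps_1\le\eps_0$ and $\delta_1\in(0,\delta)$ such that the following hold
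for $z\in Z'\cap\tilde Z$.

{\rm(a)} If $\ns z\le b$ and $\|z\|_0\le3\eps_0$, then Lemma \ref{Lstr} applies
to $y=S(z)$.

{\rm(b)} Let $z$ satisfy \eqref{mono}, $\ns z\le b/3$ and $\|z\|_0\le\eps_1$.
For every $\tau$ with $|\tau-\hat\tau|\le\delta_1$ there is $c\in\R^k$ such
that $\ns{z(c)}\le b/3$, $\|z(c)\|_0\le\eps_0$, and $S(z+z(c))=(x,p,u_\tau)$.
Moreover,
\begin{equation}\label{c}
c_i=\big\la\Sigma(\tau_i,x(\tau_i),p(\tau_i))-\rho(\tau_i),v_i\big\ra .
\end{equation}
\end{lem}

\begin{proof}
Part (a) follows from (S1) and (S3). Let $\mathcal B\subset\R^k$ be a closed
ball about $0$ on which the two bounds for $z(c)$ hold. For $z$ as in (b) and
$c\in\mathcal B$, Lemma \ref{Lstr} shows that the control of $S(z+z(c))$ is
$u_{\TT_z(c)}$ for some vector $\TT_z(c)$. By \eqref{times} and (S3), $\TT_z$
is continuous and $|\TT_z(c)-\TT_0(c)|\le C\nw z$.

The equations $\sigma_i(\tau_i)=0$ give \eqref{c}. In particular
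$\Psi(\TT_0(c))=c$, so $\TT_0$ is injective. Since $\TT_0(0)=\hat\tau$,
invariance of domain shows that $\TT_0(\mathcal B)$ contains a ball
$\mathcal D=\{|\tau'-\hat\tau|\le2\delta_1\}$. On this ball,
$\Psi(\tau')\in\mathcal B$ and $\TT_0(\Psi(\tau'))=\tau'$. Choose $\eps_1$ with
$C\eps_1\le\delta_1$. Then
\[
\tau'\mapsto\tau+\tau'-\TT_z(\Psi(\tau'))
\]
maps $\mathcal D$ continuously into itself. It has a fixed point $\tau'$ by
Brouwer's theorem, and $c=\Psi(\tau')$ satisfies $\TT_z(c)=\tau$.
\end{proof}

\noindent
{\bf Step 3.} In Steps 3--5 the lemmas are used with
$\beta=\frac12\min_i\gamma_i$. Write $\nu=\nu_j$ and
$J_\alpha=[\hat\tau_j-\alpha\delta_1,\hat\tau_j+\alpha\delta_1]$. For
$t\in J_1$, let $\tau(t)$ be $\hat\tau$ with its $j$-th entry replaced by $t$.
By Lemma \ref{Lsteer}(b) with $z=0$, the solution $y^t=S(z(\Psi(\tau(t))))$ has
the control $u_{\tau(t)}$. By (S3),
\begin{equation}\label{curve}
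d(y^t,y^{t'})\le C|t-t'| .
\end{equation}

We claim that
\begin{equation}\label{lowweak}
\|r\|_\infty\le C\nw{[r]}\quad\text{if $r$ is Lipschitz, vanishes outside
$J_1$, and $[r]\in Z'$.}
\end{equation}
Fix $t\in J_1$. For small $\lambda>0$, Lemma \ref{Lsteer}(b) provides $c$ such
that $S(\lambda[r]+z(c))$ has the control $u_{\tau(t)}$. By \eqref{c},
$|c-\Psi(\tau(t))|=\lambda|r(t)|$. The control of $S(z(c))$ is some $u_{\tau'}$
with $\Psi(\tau')=c$. Thus \eqref{times} and (S3) give
\[
\lambda|r(t)|=|\Psi(\tau')-\Psi(\tau(t))|\le C|\tau'-\tau(t)|
\le C\lambda\nw{[r]},
\]
which proves the claim.

\medskip\noindent
{\bf Step 4.} We now construct the two perturbations. Let
$\bar y=(\bar x,\bar p,\bar u)$ be the solution $y^t$ for
$t=\hat\tau_j+\delta_1$, and let $\bar\tau$ be its vector of switching times.
In the interior of $J_1$ we have $\bar u=u^{j-1}$. Take there a nonzero
solution of
\[
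\dot e=-f_x(t,\bar x(t),u^{j-1})^\top e .
\]
It never vanishes, and its second derivative is Lipschitz by (A1). Let $\chi$
be a smooth function supported in $J_{1/2}$ and equal to $1$ on $J_{1/4}$.
Multiplying $e/|e|^2$ by a cut-off, we obtain a function $e^*$ on $[0,T]$ with
Lipschitz second derivative and $\la e^*,e\ra=1$ on $J_{1/2}$. Consider the
affine Hamiltonians
\[
K_1=\chi(t)\la e(t),x\ra\la\nu,u\ra,\qquad K_2=\la e^*(t),p\ra\la\nu,u\ra .
\]
The corresponding maps are
\[
\varphi_1(y)=\big(0,\ \chi\la\nu,u\ra e,\ \chi\la e,x\ra\nu\big),\qquad
\varphi_2(y)=\big(\la\nu,u\ra e^*,\ 0,\ \la e^*,p\ra\nu\big).
\]
Let $\mathcal E$ be the linear span of the elements $\varphi_1(y)$, where
$y\in Y'$ has a Lipschitz state component. Each $z\in\mathcal E$ lies in
$Z'\cap\tilde Z$ and has the form $(0,\eta e,\rho)$, where $\eta$ is scalar and
both $\eta$ and $\rho$ vanish outside $J_{1/2}$.

\begin{lem}\label{Ltrans}
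Let $z=(0,\eta e,\rho)\in\mathcal E$ satisfy $\int_0^T\eta\dd t=0$, and put
$R(t)=\int_0^t\eta$. Then $[R]\in Z'$ and
\[
\nw{[R]}\le C\nw z,\qquad \ns{[R]}\le C\big(\ns z+\|z\|_\sim\big).
\]
\end{lem}

\begin{proof}
Assume $z\ne0$ and put $\lambda=\lambda_0/(\ns z+\|z\|_\sim)$. For a small
$\lambda_0>0$, independent of $z$, Lemma \ref{Lsteer}(b) applies to
$\lambda z$. Choose $c$ so that $y=S(\lambda z+z(c))$ has the control $\bar u$.
The state equation is undisturbed, so $x=\bar x$. The difference $p-\bar p$ is
the unique solution of
\[
\dot{\delta p}=-f_x(t,\bar x,\bar u)^\top\delta p+\lambda\eta e,\qquad
\delta p(T)=0 .
\]
Since $R$ vanishes outside $J_{1/2}$, this solution is $\lambda Re$, extended
by zero. Both $R$ and $\rho$ vanish at all the times $\bar\tau_i$, so \eqref{c}
gives $c=\Psi(\bar\tau)$. Hence $\bar y=S(z(c))$ and
$d(y,\bar y)\le\kappa\lambda\nw z$. Finally,
\[
\varphi_2(y)-\varphi_2(\bar y)=\lambda[R].
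\]
All three assertions now follow from (S2) for $K_2$.
\end{proof}

\noindent
{\bf Step 5.} Let $r$ be piecewise affine and vanish outside $J_{1/4}$. Let
$t_0<\dots<t_M$ be its nodes in $J_{1/4}$, let $s_l$ be its slope on
$(t_{l-1},t_l)$, and put $s_0=s_{M+1}=0$. The element
\[
z=\sum_{l=1}^Ms_l\big(\varphi_1(y^{t_l})-\varphi_1(y^{t_{l-1}})\big)
=\sum_{l=0}^M(s_l-s_{l+1})\varphi_1(y^{t_l})
\]
of $\mathcal E$ has $\eta=\dot r$. The first sum, \eqref{curve} and (S2) give
$\nw z\le C\|\dot r\|_1$. The elements $\varphi_1(y^t)$ are bounded in
$\ns\cdot$ by (S2), and in $\|\cdot\|_\sim$ by their explicit form. So the
second sum gives $\ns z+\|z\|_\sim\le C\Var\dot r$. By Lemma \ref{Ltrans},
$[r]\in Z'$ and
\begin{equation}\label{upper}
\nw{[r]}\le C_1\|\dot r\|_1,\qquad \ns{[r]}\le C_1\Var\dot r .
\end{equation}
Together with \eqref{lowweak}, this proves three of the four inequalities in
\eqref{main}.

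The same lemma shows that $d$ detects short pulses. After increasing $C_1$, we
claim that
\begin{equation}\label{pulse}
\Big|\int_J\la\nu,u-u'\ra\dd t\Big|\le C_1d(y,y')
\end{equation}
for all intervals $J\subset J_{1/4}$ and all $y,y'\in Y'$ with Lipschitz state
components. Fix $z^0\in\mathcal E$ whose function $\eta$ is
$\mathbf 1_{J_{1/4}}/|J_{1/4}|$; a multiple of a difference
$\varphi_1(y^t)-\varphi_1(y^{t'})$ will do. Put
$\mu=\int_0^T\chi\la\nu,u-u'\ra\dd t$. By \eqref{weak}, $|\mu|\le Cd(y,y')$.
Lemma \ref{Ltrans} applies to $z=\varphi_1(y)-\varphi_1(y')-\mu z^0$, and with
\eqref{lowweak} it gives
\[
\|R\|_\infty\le C\nw z\le Cd(y,y').
\]
The integral in \eqref{pulse} differs from the increment of $R$ over $J$ by at
most $|\mu|$. This proves the claim.

\medskip\noindent
{\bf Step 6.} It remains to bound the strong norm from below. With $C_1$ fixed,
choose a new $\beta\in(0,\min_i\gamma_i)$ such that
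\begin{equation}\label{beta}
12C_1\beta\le b/3,\qquad 8\kappa C_1^2\beta<1 .
\end{equation}
Let $\eps_0',\eps_1',\delta_1'$ be the numbers of Lemma \ref{Lsteer} for this
$\beta$. Choose an interval $I\subset J_{1/4}$ centered at $\hat\tau_j$, of
length at most $\delta_1'$. By \eqref{upper} we can make it so short that
$\|[r]\|_0\le\eps_1'$ for all piecewise affine $r$ that vanish outside $I$ and
satisfy $\|\dot r\|_\infty\le\gamma_j$.

Let $r\ne0$ be piecewise affine and vanish outside $I$. After multiplying $r$
by a nonzero scalar, we may assume that $\|\dot r\|_\infty=\gamma_j-\beta$ and
that $\dot r=\gamma_j-\beta$ near an interior point $t$ of $I$. It suffices to
prove that $\ns{[r]}>b/3$.

Suppose not. By Lemma \ref{Lsteer}(b) there is $c$ such that $y=S([r]+z(c))$
has the control $u=u_{\tau(t)}$. For small $h>0$, let $\zeta$ be the piecewise
affine function that vanishes outside $[t-2h,t+2h]$, has slope $2\beta$ on
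$[t-h,t+h]$, and has slope $-2\beta$ on the two remaining pieces. Then
\[
\|\dot\zeta\|_1=8\beta h,\qquad \Var\dot\zeta=12\beta .
\]
By \eqref{upper} and \eqref{beta}, $\ns{[\zeta]}\le b/3$. Also
$\|[\zeta]\|_0\le\eps_0'$ for small $h$. Thus $y'=S([r]+z(c)+[\zeta])$ is
defined and Lemma \ref{Lstr} applies to it. By \eqref{slope}, its function
$\sigma_j$ satisfies
\[
\dot\sigma_j\le\gamma_j-(\gamma_j-\beta)-2\beta+\beta/2<0
\qquad\text{a.e.\ on }[t-h,t+h].
\]
If $\sigma_j(t)\ge0$, then $u'=u^j$ on $(t-h,t)$, where $u=u^{j-1}$. If
$\sigma_j(t)<0$, then $u'=u^{j-1}$ on $(t,t+h)$, where $u=u^j$. In either case
\eqref{pulse}, (S3) and \eqref{upper} give
\[
h\le C_1d(y,y')\le\kappa C_1\nw{[\zeta]}\le8\kappa C_1^2\beta h<h .
\]
This contradiction completes the proof of (i).

\medskip\noindent
{\bf Step 7.} To prove (ii), take $Z'=BV\times BV\times X$ with
\[
\nw z=\|\xi\|_1+\|\pi\|_1+\N_{\mathrm w}(\rho),\qquad
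\ns z=\|\xi\|_{BV}+\|\pi\|_{BV}+\N_{\mathrm s}(\rho),
\]
where $\|\cdot\|_{BV}=\|\cdot\|_\infty+\Var$. These norms dominate
$\|\cdot\|_Z$ and $\|\cdot\|_\sim$, respectively. Hence the solution map $S$ of
the standard setting is defined on a small $\ns\cdot$-ball and is Lipschitz
there with respect to $\nw\cdot$. On a smaller ball, Lemma \ref{Lstr} shows
that the control of $S(z)$ has the form $u_\tau$. By \eqref{sys}, $S(z)$ then
belongs to
\[
Y'=\{y\in Y:\ \Var u+\Var\dot x+\Var\dot p\le M'\}
\]
for a suitable $M'$. Give $Y'$ the metric of $Y$. Then (S1), (S3) and Sbi-MR
hold.

The first two components of $\varphi_K(y)$ are locally Lipschitz functions of
$(t,x,p,u)$. The third does not depend on $u$, and both it and its time
derivative are locally Lipschitz functions of $(t,x,p,\dot x,\dot p)$. All
these arguments are uniformly bounded on $Y$. So $\varphi_K$ is bounded in
$\|\cdot\|_\sim$ and is Lipschitz from $Y$ into $L^1\times L^1\times W^{1,1}$.
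This verifies (S2) in the standard setting. On $Y'$ the same arguments also
have uniformly bounded variation, which gives (S2) in the new setting. Theorem
\ref{Tmain} is proved. \qed

\section{General convex control sets}\label{Sconvex}

We now drop Assumption (R) and ask how far the strong norm in
\cite[Theorem 2.1]{DQV} can be weakened while the rest of the standard setting
is kept. Let $\N$ be a norm on the scalar Lipschitz functions with
$\|r\|_\infty\lesssim\N(r)\lesssim\|r\|_{1,\infty}$. For vector functions, add
the norms of the components. We call $F$ {\em $\N$-regular} if it is Sbi-MR at
$\hat y$ after $\|z\|_\sim$ is replaced by
$\|\xi\|_\infty+\|\pi\|_\infty+\N(\rho)$.

Let $\CC$ be the closed set of those $t\in[0,T]$ for which $\hat\sigma(t)$ has
no neighborhood on which $G$ is single-valued and Lipschitz. Under (R) it is
the set of switching times. It can be nonempty even when $\hat u$ is
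continuous: for $U=\{u_1^4+u_2^4\le1\}$ it consists of the zeros of the two
components of $\hat\sigma$.

\begin{thm}\label{Tconvex}
Assume (A1), and let $\hat H_{ux}\hat B$ be symmetric on $[0,T]$.

{\rm(i)} If $F$ is $\N$-regular, then $|\dot r(t)|\le C\N(r)$ for all
$t\in\CC$ and $r\in C^1[0,T]$.

{\rm(ii)} If (A2) holds and $O\supset\CC$ is relatively open in $[0,T]$, then
$F$ is $\N_O$-regular, where $\N_O(r)=\|r\|_{1,1}+\|\dot r\|_{L^\infty(O)}$.

Consequently, under (A2) and for any $1\le q<\infty$, the map $F$ is
$\|\cdot\|_{1,q}$-regular if and only if $\CC=\emptyset$.
\end{thm}

\begin{proof}[Proof of (i)]
The matrix $\Omega$ vanishes along $\hat y$. By \eqref{der}, $\hat\sigma\in C^1$
and $\|\sigma[u]-\hat\sigma\|_{1,\infty}\le C\|u-\hat u\|_1$. Put
$\|u\|_*=\max_t|\int_0^tu|$. In the state and adjoint equations, the
coefficients of the control are uniformly Lipschitz in time. Integration by
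parts and Gr\"onwall's inequality therefore give
$\|\sigma[u]-\sigma[u']\|_\infty\le C\|u-u'\|_*$.

If $\sigma$ is Lipschitz and $u\in G(\sigma)$ a.e., then $(x[u],p[u],u)$ solves
\eqref{sys} with the disturbance $(0,0,\sigma[u]-\sigma)$. Hence
$\N$-regularity implies
\begin{equation}\label{key}
\|u-u'\|_1\le C_2\big(\|\sigma-\sigma'\|_\infty+\|u-u'\|_*\big),\qquad
u\in G(\sigma),\quad u'\in G(\sigma'),
\end{equation}
provided that $\sigma,\sigma'$ are close to $\hat\sigma$ in $\N$ and $u,u'$ are
close to $\hat u$ in $L^1$.

We first remove the condition on $u,u'$. Suppose that $G(\hat\sigma(t))$ is not
a singleton for a.e.\ $t$. By convexity, it has a measurable selection
$\tilde u\ne\hat u$ arbitrarily close to $\hat u$. On the cells of a uniform
partition, let $u$ alternate between $\hat u$ and $\tilde u$, and let $u'$ make
the opposite choice. Then $\|u-u'\|_1=\|\tilde u-\hat u\|_1$, while
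$\|u-u'\|_*\to0$ as the partition is refined. This contradicts \eqref{key}. So
$G(\hat\sigma(t))=\{\hat u(t)\}$ a.e. Since $G$ has closed graph, dominated
convergence shows that selections of $G(\sigma)$ tend to $\hat u$ in $L^1$ as
$\sigma\to\hat\sigma$ uniformly. Thus there is $\eps>0$ such that \eqref{key}
holds whenever $\N(\sigma-\hat\sigma)\le\eps$ and
$\N(\sigma'-\hat\sigma)\le\eps$.

Let $t_0\in[0,T]$ and $r\in C^1$ satisfy $\dot r(t_0)=1$ and $\N(r)\le\eps'$.
It suffices to show that $t_0\notin\CC$ when $\eps'$ is a sufficiently small
constant independent of $t_0$ and $r$. The function
\[
\sigma^1=\hat\sigma-(r-r(t_0))\,\dot{\hat\sigma}(t_0)
\]
is of class $C^1$, has value $\hat\sigma(t_0)$ and derivative zero at $t_0$,
and satisfies $\N(\sigma^1-\hat\sigma)\le C\eps'\le\eps/3$. Replace its
derivative by zero on a short interval $J\ni t_0$, keeping its value at $t_0$.
We obtain $\sigma^0$ with $\sigma^0=\hat\sigma(t_0)$ on $J$ and
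$\N(\sigma^0-\hat\sigma)\le2\eps/3$.

Divide $J$ into $2M$ cells of length $\ell$, where $M\ge C_2$. On each odd cell
let $\psi$ be the trapezoidal function that vanishes at the endpoints and
equals $1$ on the middle half. Put $\psi=0$ elsewhere. Take $\zeta_0,\zeta_1$
near $\hat\sigma(t_0)$ and any $w_0\in G(\zeta_0)$, $w_1\in G(\zeta_1)$. Define
\[
\sigma=\sigma^0+\zeta_0-\hat\sigma(t_0)+\psi\,(\zeta_1-\zeta_0),
\]
and define $\sigma'$ in the same way with $\psi(\cdot-\ell)$ in place of
$\psi$. Both functions are within $\N$-distance $\eps$ of $\hat\sigma$ if
$\zeta_0,\zeta_1$ are close enough to $\hat\sigma(t_0)$.

Choose a Borel selection $w(\lambda)\in G(\zeta_0+\lambda(\zeta_1-\zeta_0))$
with $w(0)=w_0$ and $w(1)=w_1$. On $J$ put $u=w(\psi)$ and
$u'=w(\psi(\cdot-\ell))$. Outside $J$ let $u=u'$ be any measurable selection of
$G(\sigma)$. Let $\mu$ be the integral of $|w(\psi)-w_0|$ over one odd cell.
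The integrals of $u-u'$ over an odd cell and the following cell cancel, so
\[
\|u-u'\|_1=2M\mu,\qquad \|u-u'\|_*\le\mu,\qquad \mu\ge\ell|w_1-w_0|/2 .
\]
Now \eqref{key} gives $\mu\le|\zeta_1-\zeta_0|$. Hence
$|w_1-w_0|\le(2/\ell)|\zeta_1-\zeta_0|$, which means that $t_0\notin\CC$.
\end{proof}

\begin{proof}[Proof of (ii)]
We first extend (A2) by Lipschitz truncation, a device familiar from
\cite{AF}. The claim is that, for small $\eps$, inequality \eqref{growth} holds
with $c_0/4$ and $\alpha_0/2$ in place of $c_0$ and $\alpha_0$ for all $\sigma$
with $\N_O(\sigma-\hat\sigma)\le\eps$.

Let $D$ be the closed $\delta$-neighborhood of $[0,T]\setminus O$ in $[0,T]$,
with $\delta>0$ so small that $D\cap\CC=\emptyset$. By compactness, for small
$\eps$ and $t\in D$, the map $G$ is Lipschitz on a ball about $\sigma(t)$, with
uniform radius and uniform constant $L_G$. For $u=G(\sigma(t))$ and $w\in U$,
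put $\zeta=\sigma(t)-\theta(w-u)$ with a small fixed $\theta>0$. The minimizing
properties of $G(\zeta)$ and $u$ give
\[
\la\zeta,w-u\ra\ge\la\zeta,G(\zeta)-u\ra\ge\la\zeta-\sigma(t),G(\zeta)-u\ra
\ge-L_G\theta^2|w-u|^2 .
\]
Taking $L_G\theta\le1/2$, we obtain
\begin{equation}\label{point}
\la\sigma(t),w-u\ra\ge\tfrac\theta2|w-u|^2,\qquad t\in D,\quad w\in U .
\end{equation}

Write $\phi=\sigma-\hat\sigma$. Let $E$ be the relatively open set of those $t$
for which $|\phi(t')-\phi(t)|>\frac{\varrho_0}2|t'-t|$ for some $t'$. The
Hardy--Littlewood maximal inequality gives $|E|\le C\eps$. At a point outside
$D$, all difference quotients of $\phi$ are at most $C\eps(1+1/\delta)$. Hence
$E\subset D$ for small $\eps$. Extend $\phi$ from the complement of $E$ by
affine interpolation, and by constants on end intervals. The extension
$\tilde\phi$ satisfies $\|\tilde\phi\|_{1,\infty}\le\varrho_0$.

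Let $u\in G(\sigma)$ and $u'\in\U$ be within distance $\alpha_0/2$ of $\hat u$.
Split $u'-u=h_1+h_2$ with $h_2=(u'-u)\mathbf 1_E$. Let $\tilde u$ be a
measurable selection of $G(\hat\sigma+\tilde\phi)$ that agrees with $u$ outside
$E$. For small $\eps$, (A2) applies to $\hat\sigma+\tilde\phi$, $\tilde u$ and
$\tilde u+h_1$. On $E$ we use \eqref{point} and the Cauchy--Schwarz inequality.
Since $\Gamma$ is a bounded quadratic form on $L^1$, the left side of
\eqref{growth} is at least
\[
c_0\|h_1\|_1^2+\frac{\|h_2\|_1^2}{C\eps}
-C\big(\|h_1\|_1\|h_2\|_1+\|h_2\|_1^2\big)\ge\frac{c_0}4\|u'-u\|_1^2
\]
for small $\eps$. This proves the claim.

The rest follows the scheme of \cite[Section 3]{DQV}. Let $L$ be obtained by
linearizing the single-valued part of $F$ at $\hat y$. As in Steps 2, 3 and 5
there, elimination of $x$ and $p$ reduces $z\in L(y)$ to
\begin{equation}\label{red}
u\in G(\Lambda(u)-\Delta).
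\end{equation}
Here $\Lambda(u)$ is the derivative of
$\Theta(u)=\int\la\hat\sigma,u-\hat u\ra+\frac12\Gamma(u-\hat u)$, the function
$\Delta$ is linear in $z$, and
\begin{gather*}
\|\Lambda(u)-\hat\sigma\|_{1,\infty}\le C\|u-\hat u\|_1,\\
\|\Delta\|_\infty\le C\|z\|_Z,\qquad
\|\Delta-\rho\|_{1,\infty}\le C(\|\xi\|_\infty+\|\pi\|_\infty).
\end{gather*}
The functional $\Theta(u)-\int\la\Delta,u\ra$ is weakly sequentially continuous
on the weakly compact set $\{u\in\U:\|u-\hat u\|_1\le\alpha_0\}$, so it has a
minimizer $u$ there. Its derivative in the direction $\hat u-u$ is nonnegative,
and (A2) gives $c_0\|u-\hat u\|_1\le\|\Delta\|_\infty$. For small $\Delta$ the
ball constraint is therefore inactive, and $u$ solves \eqref{red}.

Let $u,u'$ be solutions near $\hat u$ for $\Delta,\Delta'$ small in $\N_O$. The
claim applies to $\sigma=\Lambda(u)-\Delta$, and
\[
0\ge\int_0^T\la\Lambda(u')-\Delta',u'-u\ra\dd t
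\ge\frac{c_0}4\|u'-u\|_1^2-\|\Delta-\Delta'\|_\infty\|u'-u\|_1 .
\]
This gives local uniqueness and the Lipschitz estimate. Thus $L$ is
$\N_O$-regular, with a solution map $S_L$.

Finally, $\varphi=F-L$ is a Taylor remainder with $\varphi(\hat y)=0$. Its
first two components are affine in $u$, with coefficients that vanish at
$(\hat x,\hat p)$. Its third component is independent of $u$. Since $\dot x$
and $\dot p$ are bounded in $Y$, on the ball of radius $a$ about $\hat y$ we
have $\|\varphi(y)\|_\sim\le Ca$, and $\varphi$ has Lipschitz constant at most
$Ca$ in $\|\cdot\|_Z$; compare \cite{QSV}. For small $a$, and then small $z$,
the map $y\mapsto S_L(z-\varphi(y))$ is a contraction of this complete ball.
Its fixed points are exactly the solutions of $z\in F(y)$ in the ball, and the
fixed point is Lipschitz in $z$ with respect to $\|\cdot\|_Z$.
\end{proof}

The final assertion of the theorem follows from (ii) with $O=\emptyset$, and
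from (i), because $|\dot r(t)|$ is not bounded by a multiple of $\|r\|_{1,q}$.

\section{An example: limits of uniform convergence of the Euler scheme}
\label{Seuler}

Theorem 5.6 of \cite{DQV} states an error bound $Ch$ for Euler solutions that
stay near the exact solution. The bound is uniform over time-invariant problems
that satisfy (A1) and whose data are $W^{1,\infty}$-close to the reference
data. Such closeness makes $\varphi_K$ small in $\|\cdot\|_\sim$, but it does
not make its Lipschitz constant small. We show that some additional restriction
on the family is necessary. Consider
\begin{equation}\label{ex}
\min\int_0^2\big[(x_1-1)u+\psi(x_2)\big]\dd t,\qquad
\dot x_1=1,\quad \dot x_2=u,\quad x(0)=0,\quad u\in[0,1].
\end{equation}
For $\psi=0$ we have $\hat\sigma(t)=t-1$, $\hat u=\mathbf 1_{[0,1]}$ and
$\Gamma=0$. Assumptions (A1) and (R) and the symmetry condition are evident,
and (A2) holds with $\varrho_0=1/2$ and $c_0=1/8$. The Euler problem with
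$h=2/M$ and $t_i=ih$ is to minimize
\[
h\sum_{i=0}^{M-1}\big[(t_i-1)u_i+\psi(x_{2,i})\big],\qquad
x_{2,i}=h\sum_{l<i}u_l,\quad u_i\in[0,1].
\]
We identify its solutions with piecewise constant controls $u_h$.

\begin{prop}
Let $\omega(h)>0$ tend to zero as $h\to0$. For every $\eps\in(0,1/3]$ there is
$\psi\in C^\infty(\R)$ with the following properties.

{\rm(i)} $\psi(1)=0$, $\psi'$ vanishes outside $[1-\eps,1+\eps]$, and
$|\psi''|$ is bounded by an absolute constant.

{\rm(ii)} The optimality system of \eqref{ex} has exactly one solution, and its
control is $\hat u$.

{\rm(iii)} Any Euler solutions $u_h$ converge to $\hat u$ in $L^1$, but
$\|u_h-\hat u\|_1\ge\omega(h)$ for all small $h=2/M$.
\end{prop}

\begin{proof}
Choose a smooth, odd, strictly increasing $\phi$ with $\phi'\le3$,
$\phi(s)\le s$ for $s\ge0$, and $\phi(s)=s$ for $s\ge\eps$. Make it so flat at
zero that
\begin{equation}\label{flat}
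\phi(\omega(h)+h)<h/4\qquad\text{for all small }h=2/M .
\end{equation}
This is possible because the points $\omega(h)+h$ accumulate only at zero: on a
right neighborhood of zero, take for $\phi'$ a sum of overlapping smooth bumps
on dyadic intervals, with sufficiently small positive coefficients. Define
$\psi(1)=0$ and
\[
\psi'(\tau)=\frac{\phi(\tau-1)-(\tau-1)}{2-\tau}
\quad\text{for }|\tau-1|\le\eps,\qquad \psi'=0\quad\text{elsewhere}.
\]
Then (i) holds and $|\psi'|\le1/2$.

Every switching function $\sigma(t)=t-1+\int_t^2\psi'(x_2)$ increases strictly.
So every extremal control is $\mathbf 1_{[0,\tau]}$ for some $\tau\in[0,2]$.
For this control $\sigma(\tau)=\phi(\tau-1)$, which forces $\tau=1$. This
proves (ii).

The derivative of the discrete cost with respect to $u_i$, divided by $h$, is
$t_i-1+h\sum_{l=i+1}^{M-1}\psi'(x_{2,l})$. It increases strictly with $i$.
Hence every solution has the form $(1,\dots,1,u_i,0,\dots,0)$. Such a control
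is determined by $\tau=h\sum_lu_l$. Its cost $V_h(\tau)$ is continuous, and for
$t_i<\tau<t_{i+1}$,
\[
V_h'(\tau)=\phi(\tau-1)-(\tau-t_i)-(t_{i+1}-\tau)\psi'(\tau).
\]
Thus $|V_h'(\tau)-\phi(\tau-1)|\le h$. It follows that the minimizers $\tau_h$
tend to $1$, and so $u_h\to\hat u$ in $L^1$. Averaging $V_h'$ over
$[\tau_h,\tau_h+h]$ gives
\[
0\le\frac{V_h(\tau_h+h)-V_h(\tau_h)}h\le\phi(\tau_h-1+h)-\frac h2+\frac h4 .
\]
By \eqref{flat}, $\tau_h-1>\omega(h)$. Since
$\|u_h-\hat u\|_1\ge|\tau_h-1|$, this proves (iii).
\end{proof}

As $\eps\to0$, these perturbations tend to zero on bounded sets in
$C^{1,\alpha}$ for every $\alpha<1$, and in $W^{2,q}$ for every $q<\infty$. The
discrete states and adjoints converge together with the controls, so the
localization hypothesis (C1) of \cite{DQV} is met. Hence
\cite[Theorem 5.6]{DQV} fails if its family is read as containing all
$W^{1,\infty}$-close data that individually satisfy (A1), and no slower rate
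can replace $h$. The example does not contradict the reading in which the
Lipschitz constants in (A1) are common to the whole family. Under that reading,
interpolation forces the second derivatives to be uniformly close as well.

\end{document}
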